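\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\usepackage{algpseudocode}

\newcommand{\C}{\mathbb{C}}
\newcommand{\per}{\mathrm{per}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}
\title{The Permanent of Block Factorizable Matrices from Ryser's Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Temme and Wocjan proved that the permanent of a complex $N\times N$ matrix, given as a
product of $L$ block diagonal matrices with blocks of size at most $2$, can be computed in
time $O(N2^{3L^2})$ and space $O(N2^{2L^2})$, with arithmetic at unit cost. We give a short,
self-contained proof, which also replaces $L^2$ by $L$ in both exponents. Ryser's formula
obtains the permanent by applying $N$ finite differences to a product of $N$ linear forms.
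Here each form contains only a few neighboring variables, and it suffices to pull each form
out of the differences that do not act on it. The proof uses neither matrix product states
nor the partial matchings of later algorithms for banded matrices, and the factors are never
multiplied out.
\end{abstract}

\section{Introduction}

The permanent of a matrix $A\in M_{N\times N}(\C)$ is the sum
\[
\per(A)=\sum_{\pi\in S_N}\prod_{i=1}^N A_{i,\pi(i)}
\]
over all permutations of $\{1,\ldots,N\}$. Ryser's formula \cite{Ryser63} evaluates it in
$O(N2^N)$ operations, and Valiant's \#P-hardness theorem \cite{Valiant79} leaves little hope
for a polynomial bound. Polynomial time is possible if one accepts a randomized approximation,
with additive error in general \cite{Gurvits05} or relative error for non-negative
matrices \cite{JSV04}, or if the matrix has suitable structure.

Temme and Wocjan \cite{TW12} studied \emph{block factorizable} matrices
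$A=F_1F_2\cdots F_L$, in which every factor is block diagonal with blocks of size $1$ or $2$.
Their main theorem \cite[Theorem~2]{TW12} computes $\per(A)$ from the factors in time
$O(N2^{3L^2})$ and space $O(N2^{2L^2})$. Its proof converts the factors into a quantum circuit,
simulates the circuit by matrix product states and singular value decompositions, and bounds
the growth of the local and bond dimensions.

We first recall the shorter routes that are already known. They use that $A$ has bandwidth
$w=L$, meaning that $A_{ij}=0$ for $|i-j|>w$. Cifuentes and Parrilo \cite{CP16} treat all
matrices of bandwidth $w$ in time $O(Nw^24^w)$, by tree decompositions and subset convolution.
Qi et al.\ \cite{Qi20} give an $O(Nw4^w)$ dynamic program over subsets for the related loop
hafnian. Transfer matrices for banded permanents appear in \cite{Schwartz09},
\cite[Section~4]{AK26} and \cite[Theorem~4.9]{Anwar26}. The most concise version we know is
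that of Lundow and Markstr\"om \cite[Appendix~C]{LM19}. They multiply the linear forms of the
rows one at a time, delete all monomials containing a square, and set a variable to $1$ once
it has left the band.

All of these methods build up partial matchings, recorded as subsets, minors or square-free
monomials. To prove the theorem in this way, one multiplies out the factors, sets up a
recurrence that extends a matching without using a column twice, and shows that only the
columns in a short window have to be remembered.

The idea of the present proof is that repeated columns need not be prevented. A map from rows
to columns that repeats a column must also miss one, and a single subtraction removes all
maps that miss a given column. This is the content of Ryser's formula. From there on no
combinatorics is left. The recurrence comes from pulling a common factor out of a difference,
and it is the same two-term expression for every table entry, with no test for admissibility
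and no sum over columns. It accesses $A$ only through entries of vectors $Ax$, which the
factors supply directly. We obtain the following.

\bigskip
\noindent{\bf Main result:}
Let $A\in M_{N\times N}(\C)$ be given as a product of $L\ge1$ block diagonal matrices with
blocks of size at most $2$. Then $\per(A)$ can be computed in time $O(N2^{3L})$, using space
$O(2^{2L})$ in addition to the $O(NL)$ input entries.

\bigskip
This contains the theorem of \cite{TW12} for all $N$ and $L$, and the factors may be singular.
As in \cite{TW12}, a complex number takes unit space, and arithmetic operations and array
accesses take unit time. A small refinement, which the theorem does not need, lowers the time
to $O(N4^L)$.

The tools we use are not new. Reading Ryser's formula as a finite difference follows Bax and
Franklin \cite{BF02}. Eliminating variables one at a time from a product of local factors is a
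standard technique \cite{Dechter99}, and inclusion--exclusion has been used to speed up the
counting of matchings on tree decompositions \cite[Section~3.3]{vR18}. Closest in method are
Chakraborty, Shrotri and Vardi \cite{CSV19}, who evaluate Ryser's formula with decision
diagrams and early elimination of variables, and assess the result experimentally. The band
structure was noted in \cite{TW12}, and we share the sweep from left to right with
\cite{LM19}. Our contribution is the observation that elimination in Ryser's formula proves
the theorem by itself, with the bounds above. We are not aware of an earlier proof along
these lines.

\section{Permanent as an iterated finite difference}

\subsection{Linear forms and the permanent}

We work with polynomials in $X=(X_1,\ldots,X_N)^T$. The rows of $A$ define the linear forms
\[
Y_i=(AX)_i=\sum_{k=1}^N A_{ik}X_k \qquad (i=1,\ldots,N).
\]

\begin{definition}
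For a polynomial $p$ and $1\le j\le N$, let
$\Delta_j\,p=p|_{X_j=1}-p|_{X_j=0}$.
\end{definition}

The map $\Delta_j$ is linear, removes the variable $X_j$, and introduces no other variable.
Moreover,
\begin{equation}\label{eq:pull}
\Delta_j(q\,p)=q\,\Delta_j\,p \qquad\text{if $q$ does not contain $X_j$.}
\end{equation}
We include the proof of Ryser's formula so that nothing rests on a citation.

\begin{lemma}[Ryser]\label{lem:ryser}
For every $A\in M_{N\times N}(\C)$, we have
$\per(A)=\Delta_N\cdots\Delta_1(Y_1\cdots Y_N)$.
\end{lemma}

\begin{proof}
The product $Y_1\cdots Y_N$ is the sum of the terms $\prod_i A_{i,f(i)}X_{f(i)}$ over all maps
$f$ from $\{1,\ldots,N\}$ to itself. The map $\Delta_j$ sends a term without $X_j$ to zero, and
sets $X_j=1$ in any other term. So the surjective maps $f$, which are the permutations,
contribute $\prod_i A_{i,f(i)}$, and all others contribute zero.
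\end{proof}

\subsection{Factorization of $A$ and locality of the linear forms}

From now on, $A=F_1\cdots F_L$ is given as in the main result. The factorization enters only
through the next lemma.

\begin{lemma}\label{lem:local}
The form $Y_i$ contains only variables $X_k$ with $|k-i|\le L$. Given their values, it can be
evaluated in time $O(2^L)$ and space $O(L)$.
\end{lemma}

\begin{proof}
By the block structure of $F_1$, entry $i$ of $F_1(F_2\cdots F_LX)$ is a linear combination of
at most two entries of $F_2\cdots F_LX$, whose indices differ from $i$ by at most one.
Treating these entries in the same way gives a recursion of depth $L$, which branches at most
two ways and moves the index by at most one at each level.
\end{proof}

\section{Evaluation of the differences one variable at a time}

Put $Y_i=1$ for $i>N$. For $j=0,\ldots,N$, define
\[
H_j=\Delta_j\cdots\Delta_1\,(Y_1\cdots Y_{j+L})
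\qquad\text{and}\qquad
W_j=\{k\mid j<k\le\min(j+2L,N)\}.
\]
Thus $H_0=Y_1\cdots Y_L$, and $H_N=\per(A)$ by Lemma~\ref{lem:ryser}.

\begin{lemma}\label{lem:step}
The polynomial $H_j$ contains only variables $X_k$ with $k\in W_j$. For $j\ge1$, it satisfies
\begin{equation}\label{eq:step}
H_j=\Delta_j\,(Y_{j+L}\,H_{j-1}).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:local}, the product $Y_1\cdots Y_{j+L}$ contains no $X_k$ with $k>j+2L$, and
the differences remove $X_1,\ldots,X_j$. By the same lemma, $Y_{j+L}$ contains none of
$X_1,\ldots,X_{j-1}$, so \eqref{eq:pull} lets us pull it out of $\Delta_{j-1}\cdots\Delta_1$.
\end{proof}

\section{The algorithm and its time and space complexity}

The algorithm, shown in Table~\ref{alg:per}, is the recurrence \eqref{eq:step} evaluated on
zeros and ones. It stores $H_j$ as the table of its values at the assignments
$x\in\{0,1\}^{W_j}$. We write $(b,x)$ for $x$ extended by $X_j=b$. By Lemmas~\ref{lem:local}
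and~\ref{lem:step}, this assigns a value to every variable of $Y_{j+L}$ and of $H_{j-1}$.

\begin{table}[!hbtp]
\begin{algorithmic}[1]
\State tabulate $H_0=Y_1\cdots Y_{\min(L,N)}$ on $\{0,1\}^{W_0}$;
\For{$j=1$ to $N$}
  \State $H_j(x)\gets Y_{j+L}(1,x)\,H_{j-1}(1,x)-Y_{j+L}(0,x)\,H_{j-1}(0,x)$
         \ for all $x\in\{0,1\}^{W_j}$;
\EndFor
\State \Return the single entry of $H_N$;
\end{algorithmic}
\caption{Computation of $\per(F_1\cdots F_L)$ from the factors.}
\label{alg:per}
\end{table}

\begin{theorem}\label{thm:main}
Let $A\in M_{N\times N}(\C)$ be given as $A=F_1\cdots F_L$, where $L\ge1$ and every $F_i$ is
block diagonal with blocks of size at most $2$. With arithmetic at unit cost, $\per(A)$ can be
computed in time $O(N2^{3L})$ and space $O(2^{2L})$ beyond the input. In particular, time
$O(N2^{3L^2})$ and total space $O(N2^{2L^2})$ suffice.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:ryser} and~\ref{lem:step}, the algorithm returns $H_N=\per(A)$. Each table
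has at most $2^{2L}$ entries. Hence each of $Y_1,\ldots,Y_N$ is evaluated at most
$2\cdot2^{2L}$ times, at cost $O(2^L)$ each by Lemma~\ref{lem:local}, and there are
$O(N2^{2L})$ further arithmetic operations and table accesses. The time is therefore
$O(N2^{3L})$. Only two consecutive tables are kept at any moment, and the input occupies
space $O(NL)$.
\end{proof}

This completes the proof of the theorem of Temme and Wocjan. A small example shows how the
computation differs from those based on matchings. For
$A=\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ and $L=1$, we get
\[
H_0=aX_1+bX_2,\qquad H_1=ac+(ad+bc)X_2,\qquad H_2=ad+bc.
\]
The term $ac$ uses the first column twice. It is carried along undetected, and it cancels in
the next step because it misses the second column.

The simpler proof does not cost efficiency. It is enough to compute all values of each
linear form together.

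\begin{cor}
With arithmetic at unit cost, the permanent of a complex $N\times N$ matrix of bandwidth
$w\ge1$, given by its band, can be computed in time $O(N4^w)$ and space $O(4^w)$ beyond the
input. The same bounds hold with $w=L$ for a matrix given as in Theorem~\ref{thm:main}.
\end{cor}

\begin{proof}
Lemma~\ref{lem:step} uses only the bandwidth, so the algorithm is correct with $w$ in place of
$L$. A linear form in $m\le2w+1$ variables can be tabulated on $\{0,1\}^m$ in $O(2^m)$ steps:
start with the one-entry table $(0)$ and, for each variable, append a copy of the table with
the coefficient of that variable added to every entry. We do this for each $Y_i$ when it is
needed. If $x$ has the address $s=\sum_{k\in W_j}x_k2^{k-j-1}$, then $Y_{j+w}(b,x)$ and
$H_{j-1}(b,x)$ have the addresses $2s+b$ and $(2s+b)\bmod 4^w$. Thus each factor of $H_0$ and
each pass through the loop costs $O(4^w)$.

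For a matrix given by its factors, the coefficients of $Y_i$ are its values at no more than
$2L+1$ unit vectors. Lemma~\ref{lem:local} yields them in time $O(L2^L)=O(4^L)$.
\end{proof}

For comparison, the transfer matrix of \cite[Theorem~4.1]{AK26} for bandwidth $w$ has
$(\frac w2+1)\binom{2w}{w}$ nonzero entries, which is of order $\sqrt{w}\,4^w$.

\section{Conclusions}

For a matrix given as a product of a fixed number of block diagonal factors with blocks of
size at most $2$, Ryser's formula can be evaluated in time linear in $N$. All that is needed
is that each linear form contains only nearby variables and that a common factor can be pulled
out of a difference. Since the algorithm only adds, subtracts and multiplies, it works over
any commutative ring. Unlike the methods based on partial matchings, it relies on
cancellation, so it does not carry over to semirings. Our bounds count exact operations and
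make no statement about rounding errors.

\end{document}
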